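\documentclass[onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\eps}{\varepsilon_x}
\newcommand{\diag}{\mathrm{diag}}

\title{The Shortest Parameter Update Delay\\ in Indirect-adaptive Model Predictive Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Indirect-adaptive model predictive control for polytopic linear systems delays each parameter estimate by the whole horizon $N$. This makes the loop input-to-state stable with respect to the prediction error, for arbitrary estimates and parameter variations. We determine how far the delay can be shortened, in the worst case, without losing this property. Let $\gamma$ bound the ratio of the terminal weight to the state weight. Without constraints, batch updates need a delay of at most $2\gamma\ln2$, and no deterministic update law can guarantee the property with a delay below $\min\{N-1,(\gamma-19)/9\}$. The natural law, which always extends the prediction with the newest estimate, can need much more. With $n$ states its worst-case delay is the smaller of $N$ and $\frac{\gamma}{2}\ln\min\{\gamma,n/\ln n\}+O(\gamma)$, even if the true plant is constant. For a common terminal weight and unrestricted $n$ we find its threshold exactly. The lower bounds persist under constraints. The batch law extends to polytopic constraints for sufficiently long horizons, with $\gamma$ replaced by a bound on the constrained cost.
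\end{abstract}

\section{Introduction}

An adaptive model predictive controller (MPC) changes its prediction model while it runs, and each change may increase the value function on which its stability rests. One can control this increase by analyzing the controller together with its estimator, see, e.g., \cite{LCA,Koh}. When the estimator is designed separately, the protection has to come from the way the estimates enter the prediction.

In \cite{DC}, Di Cairano proposed an indirect-adaptive MPC (IAMPC) that accepts any estimates in the uncertainty polytope. Each estimate enters at the end of the horizon and reaches its beginning $N$ steps later. Consecutive predictions are then consistent, and the value function can increase only through the one-step prediction error. The method was developed further in \cite{FDC,DCD}. Its price is that a longer horizon means an older model. It is observed in \cite{DC} that the value function may fail to decrease without the delay. This leaves open whether stability is then lost, and how much delay is needed. We know of no earlier lower bound.

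The closest quantitative results concern the horizon rather than the delay. If optimal costs are at most $\gamma$ times the stage cost, relaxed dynamic programming \cite{LR} leads to stability for horizons of about $\gamma\ln\gamma$ \cite{GPSW,KZG}. This drops to about $2\gamma\ln2$ if half of each input sequence is applied in open loop \cite{GPSW}. A dwell-time argument for switching costs, as in \cite{MA}, gives about $\gamma\ln\gamma$ steps between switches. For linear quadratic problems the loss is of second order in the terminal cost error \cite{Li,Shi}, sufficient previews follow from Riccati contraction \cite{SC}, and the worst-case sensitivity of the input to the horizon was found in \cite{CBH}.

In this paper we bound the delay from both sides. Here $\gamma$ bounds the terminal weight relative to the state weight, and the following statements are for unconstrained IAMPC.
\begin{itemize}
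\item Over all deterministic laws, the shortest delay that preserves the guarantee lies between $\min\{N-1,(\gamma-19)/9\}$ and $\min\{N,2\gamma\ln2\}$. The lower bound uses a time-varying parameter, and it covers laws that know the design and observe the state. The upper bound carries the half-horizon idea of \cite{GPSW} over from inputs to parameter updates.
\item The law that always extends the prediction with the newest estimate needs a delay of $\frac\gamma2\ln\min\{\gamma,n/\ln n\}$, up to an error of $4\gamma$ and capped at $N$. Below its threshold it can destabilize a constant, open-loop stable plant whose motion it predicts without error.
\item With a common terminal weight and unrestricted dimension, we compute the threshold of that law exactly.
\end{itemize}
Thus the delay of \cite{DC} is optimal to within one step when $\gamma>9N+1$, while for long horizons it need not grow with $N$. Also, using every estimate as soon as it arrives can cost an unbounded factor in delay.

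Section~\ref{sec:pre} states the problem. Section~\ref{sec:opt} treats general update laws, and Section~\ref{sec:hold} treats the law that uses the newest estimate. Constraints are added in Section~\ref{sec:con}. Section~\ref{sec:num} gives a numerical example and Section~\ref{sec:end} concludes.

{\em Notation:} $[x]_i$ is the $i$-th component of $x$, $\|\cdot\|$ is the Euclidean or spectral norm, and $\|x\|_P^2=x'Px$. Matrix inequalities are in the semidefinite order. $\Xi$ is the unit simplex of $\rr^\ell$. For $\xi\in\Xi$ we write $A(\xi)=\sum_i[\xi]_iA_i$, and likewise $P(\xi)$ and $K(\xi)$. The subscript $k|t$ marks a prediction for time $t+k$ made at time $t$.

\section{Preliminaries and Problem Definition}\label{sec:pre}

We consider the system
\begin{equation}\label{eq:sys}
x(t+1)=A(\bar\xi(t))x(t)+Bu(t),\qquad \bar\xi(t)\in\Xi .
\end{equation}
Given a parameter prediction $\xi_t^N=(\xi_{0|t},\dots,\xi_{N|t})\in\Xi^{N+1}$, $N\ge1$, the IAMPC applies the first input of the solution of
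\begin{subequations}\label{eq:qp}
\begin{align}
\min\quad&\|x_{N|t}\|^2_{P(\xi_{N|t})}+\sum_{k=0}^{N-1}\bigl(\|x_{k|t}\|_Q^2+\|u_{k|t}\|_R^2\bigr)\\
\text{s.t.}\quad&x_{k+1|t}=A(\xi_{k|t})x_{k|t}+Bu_{k|t},\qquad x_{0|t}=x(t),\\
&(x_{k|t},u_{k|t})\in\CC_{xu},\qquad x_{N|t}\in\XX_N.\label{eq:con}
\end{align}
\end{subequations}
The constraints \eqref{eq:con} are absent until Section~\ref{sec:con}.

\begin{assumption}\label{as:lmi}
$Q,R,P_i>0$, and there are gains $K_i$ such that for all $i,j$
\begin{equation}\label{eq:lmi}
(A_i+BK_i)'P_j(A_i+BK_i)+Q+K_i'RK_i<P_i\le\gamma Q .
\end{equation}
\end{assumption}

The strict inequality is equivalent to the design LMI of \cite{DC}, which builds on \cite{DB}. The other inequality only introduces $\gamma>1$. We call such data a {\em $\gamma$-design}, and we call it {\em common} if all $P_i$ are equal. Let
\[
\lambda=1-1/\gamma,\qquad h=1/\ln(1/\lambda),\qquad\text{so that}\quad\gamma-1<h<\gamma .
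\]
The estimates $\xi(t)\in\Xi$ are arbitrary, and those with $t<0$ serve as initialization.

\begin{definition}
An {\em update law with delay $d$} is a deterministic rule that selects $\xi_t^N$ from the estimates and states up to time $t$, subject to $\xi_{0|t}=\xi(t-d)$. It may depend on $t$, on $N$ and on the design. We write $\theta_t=\xi(t-d)$.
\end{definition}

For $1\le w\le d+1$, an example is the {\em batch law}
\begin{equation}\label{eq:law}
\xi_{k|t}=\xi\bigl(\min\{t-d+k,\;w\lfloor t/w\rfloor\}\bigr),
\end{equation}
which reads new estimates once every $w$ steps. We call the case $w=1$ the {\em hold law}. The hold law with $d=N$ is the law of \cite{DC}. With $d=0$ it uses the current estimate along the whole horizon.

The prediction error is $\eps(t)=x(t+1)-x_{1|t}=(A(\bar\xi(t))-A(\theta_t))x(t)$.

\begin{definition}\label{def:iss}
The closed loop is {\em input-to-state stable} (ISS) with respect to $\eps$ if there are $c>0$ and $\mu\in(0,1)$ such that
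\[
\|x(t)\|\le c\mu^t\|x(0)\|+c\sum_{j<t}\mu^{t-1-j}\|\eps(j)\|
\]
for all initial states, all estimates and all sequences $\bar\xi(t)$.
\end{definition}

\begin{problem}\label{prob}
Given $\gamma$ and $N$, find $(i)$ the least delay $d_{\rm opt}$ for which every $\gamma$-design admits an ISS update law, and $(ii)$ the least delay $d_{\rm hold}$ for which the hold law is ISS for every $\gamma$-design with at most $n$ states.
\end{problem}

\begin{remark}
Definition~\ref{def:iss} expresses the property behind \cite[Lemmas 1, 2]{DC}, and is akin to tunability \cite{Mor}. It gives convergence whenever the estimates predict well, even if they do not converge. On bounded invariant sets it implies ISS with respect to $\bar\xi(t)-\theta_t$. All our counterexamples have $\eps\equiv0$ and diverge exponentially, so they do not depend on the form of the bound. They say nothing against short delays for estimators that are known to converge or to vary slowly.
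\end{remark}

For $\zeta=(\zeta_0,\dots,\zeta_M)$, $M\ge0$, let $V_\zeta$ be the value function of \eqref{eq:qp} with horizon $M$ and prediction $\zeta$. Without constraints it is a quadratic form. In the next lemma, $(i)$ and $(ii)$ are the argument of \cite{DC}, and $(iii)$ is that of \cite{LR}.

\begin{lemma}\label{lem:val}
For every $\gamma$-design the following hold.

$(i)$ Appending an entry to $\zeta$ does not increase $V_\zeta$, and $\|x\|_Q^2\le V_\zeta(x)\le\gamma\|x\|_Q^2$.

$(ii)$ If $\zeta\in\Xi^{N+1}$ and $\zeta_k=\xi_{k+1|t}$ for $k<N$, then $V_\zeta(x_{1|t})\le\lambda V_{\xi_t^N}(x(t))$.

$(iii)$ If $\zeta$ and $\tilde\zeta$ have horizons at least $k$ and share their first $k$ entries, then $V_\zeta\ge(1-\lambda^{k+1})V_{\tilde\zeta}$.
\end{lemma}
\begin{IEEEproof}
By \eqref{eq:lmi} and convexity, the input $K(\zeta_0)x$ shows that $V_{(\zeta_0,\zeta_1)}(x)\le\|x\|^2_{P(\zeta_0)}$. Dynamic programming then gives $(i)$. By $(i)$, $V_\zeta(x_{1|t})\le V_{\xi_t^N}(x(t))-\|x(t)\|_Q^2$, which gives $(ii)$.

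For $k=0$, $(iii)$ follows from $(i)$. For $k\ge1$, apply the case $k-1$ to the two sequences with their first entry removed. Bellman's equation gives
\[
V_\zeta(x)\ge\lambda^k\|x\|_Q^2+(1-\lambda^k)V_{\tilde\zeta}(x)\ge(1-\lambda^k+\lambda^k/\gamma)V_{\tilde\zeta}(x),
\]
and the last factor equals $1-\lambda^{k+1}$.
\end{IEEEproof}

\section{Unconstrained IAMPC: Shortest Delay over All Laws}\label{sec:opt}

\subsection{Stability with batch updates}

We begin by showing that the delay need not depend on the horizon.

\begin{theorem}\label{th:batch}
Let $w=\lfloor h\ln2\rfloor+1$ and $d=2w-2$. For every $\gamma$-design and every $N$, the batch law \eqref{eq:law} is ISS. So is the hold law with $d=N$.
\end{theorem}
\begin{IEEEproof}
Let $W(t)=V_{\xi_t^N}(x(t))^{1/2}$. If $w\nmid t+1$, then $\xi_{k|t+1}=\xi_{k+1|t}$ for $k<N$. Since $V_\zeta^{1/2}$ is a norm, Lemma~\ref{lem:val} gives
\begin{equation}\label{eq:W}
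W(t+1)\le\sqrt\lambda\,W(t)+\sqrt\gamma\,\|\eps(t)\|_Q .
\end{equation}
For the hold law with $d=N$ this holds at every step, as in \cite{DC}, which proves the second claim.

If $w\mid t+1$, let $\zeta_k=\xi(\min\{t+1-d+k,\,t+1-w\})$. This sequence satisfies Lemma~\ref{lem:val}$(ii)$, and it agrees with $\xi_{t+1}^N$ for $k\le w-2$. Hence either the two coincide, or Lemma~\ref{lem:val}$(iii)$ applies with $w-1$ shared entries. In both cases \eqref{eq:W} holds with its right side multiplied by $(1-\lambda^w)^{-1/2}$. The coefficients of $W$ over $w$ consecutive steps therefore multiply to $(\lambda^w/(1-\lambda^w))^{1/2}$. This is less than one because $\lambda^w<1/2$.
\end{IEEEproof}

\subsection{A lower bound for every update law}

A lower bound has to defeat every prediction, including those in the interior of $\Xi$. In the following plant, the first input reduces an immediate cost but has a delayed effect of uncertain sign. The second input can offset that effect if the sign is known. Since \eqref{eq:qp} treats its prediction as certain, it always takes the risk.

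\begin{theorem}\label{th:all}
Let $d\ge0$ and $\gamma>9d+19$. There is a common $\gamma$-design with two vertices, two inputs, $2d+4$ states, $Q=I$, $R=I$ and $K_i=0$, with the following property. For every $N\ge d+2$ and every update law with delay $d$, there are estimates such that the closed loop with $\bar\xi(t)=\theta_t$ has an exponentially growing trajectory.
\end{theorem}
\begin{IEEEproof}
Let $E=d+2$, $\kappa>2$ and $s(\xi)=[\xi]_1-[\xi]_2\in[-1,1]$. The states are $a,\sigma\in\rr$ and $y_1,\dots,y_{d+1}\in\rr^2$, with
\[
\sigma^+=\sqrt E([u]_1-\kappa a),\quad y_1^+=u,\quad y_{j+1}^+=y_j,\quad a^+=s(\xi)[y_{d+1}]_1+[y_{d+1}]_2 .
\]
For $\eta>0$, let $P$ be diagonal with the weights
\[
p_\sigma=1+\eta,\qquad p_a=(1+\eta)(1+E\kappa^2),\qquad p_j=2p_a+(1+\eta)(E-j)
\]
on $\sigma$, $a$ and $y_j$. The strict inequality in \eqref{eq:lmi} holds with $K_i=0$, because $p_\sigma>1$, $p_a>1+E\kappa^2p_\sigma$, $p_j>1+p_{j+1}$ and $p_{d+1}>1+2p_a$. The largest weight is $p_1$, which tends to $9d+19$ as $\eta\to0$ and $\kappa\to2$. Fix $\eta>0$ and $\kappa>2$ with $p_1\le\gamma$.

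Assign class $0$ to $a$ and $u$, class $1$ to $\sigma$, and class $j$ to $y_j$. The dynamics advance the class by one modulo $E$, and all weights are diagonal. Thus \eqref{eq:qp} splits into $E$ independent problems, indexed by class minus stage modulo $E$. The problem containing $u_{0|t}$ has initial datum $a(t)$, and its only state at stage $E\le N$ is $a$. Hence $u(t)$ minimizes
\[
E\|u\|^2+E([u]_1-\kappa a(t))^2+\omega(\hat s[u]_1+[u]_2)^2,
\]
where $\hat s=s(\xi_{d+1|t})$, and $\omega\ge0$ depends on the later predictions. With $\phi=\omega/(\omega+E)$, the minimizer is
\[
[u]_1=\frac{\kappa a(t)}{2+\phi\hat s^2},\qquad [u]_2=-\phi\hat s[u]_1 .
\]

In closed loop, $a(t+E)=s(\theta_{t+d+1})[u(t)]_1+[u(t)]_2$. The parameter $\theta_{t+d+1}=\xi(t+1)$ can be chosen after $u(t)$ is determined. For one of the two vertices,
\[
|a(t+E)|=|[u(t)]_1|+|[u(t)]_2|=\kappa\frac{1+\phi|\hat s|}{2+\phi\hat s^2}|a(t)|\ge\frac\kappa2|a(t)| .
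\]
Start from $a(0)\ne0$ and make this choice at every step.
\end{IEEEproof}

Theorems~\ref{th:batch} and~\ref{th:all} answer Problem~\ref{prob}$(i)$ up to constants.

\begin{corollary}\label{cor:opt}
For all $\gamma>1$ and $N\ge1$,
\[
\min\{N-1,(\gamma-19)/9\}\le d_{\rm opt}\le\min\{N,2\gamma\ln2\}.
\]
\end{corollary}

\section{Unconstrained IAMPC: Shortest Delay of the Hold Law}\label{sec:hold}

The hold law revises the tail of the prediction at every step. In this section
\[
L=(d+1)/h,\qquad\delta=\lambda^{d+1}=e^{-L}.
\]

\subsection{Effect of repeated revisions}

A revision perturbs the cost-to-go by a relative amount of order $\delta$, which causes a loss of order $\delta^2$. We show that the losses over about $d/2$ steps also add up to at most order $n\delta^2$. The reason is that the state cannot keep the effects of more than $n$ inputs apart.

\begin{lemma}\label{lem:up}
Consider a $\gamma$-design with at most $n$ states. Let $d\le N-1$, $\delta<1/4$, $J=\lceil(d+1)/2\rceil$, and let $\xi_{k|t}=\theta_{t+k}$ for $k\le d$, the other entries being arbitrary. There are matrices $Q\le\Pi_t\le\gamma Q$ and numbers $g_t\in[0,1]$ such that
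\begin{equation}\label{eq:step}
\|x_{1|t}\|^2_{\Pi_{t+1}}\le\lambda\Bigl(1+\frac{g_t\delta^2}{(1-2\sqrt\delta)^2}\Bigr)\|x(t)\|^2_{\Pi_t},
\end{equation}
and $\sum_{t=T-J}^{T-1}g_t\le n$ for every positive multiple $T$ of $J$.
\end{lemma}
\begin{IEEEproof}
Fix the realized sequence $\theta$. By Lemma~\ref{lem:val}$(i)$, the limit $\|x\|^2_{\Pi_t}=\lim_MV_{(\theta_t,\dots,\theta_{t+M})}(x)$ exists and has the stated bounds. By continuity, $\Pi_t$ satisfies the Riccati recursion. Let $H_t=R+B'\Pi_{t+1}B$, and use at time $t$ the coordinates
\[
z=\Pi_t^{1/2}x,\qquad v=H_t^{1/2}\bigl(u+H_t^{-1}B'\Pi_{t+1}A(\theta_t)x\bigr).
\]
The model $x^+=A(\theta_t)x+Bu$ takes the form $z^+=F_tz+G_tv$. Completing the square gives
\begin{equation}\label{eq:sq}
\|x\|_Q^2+\|u\|_R^2+\|z^+\|^2=\|z\|^2+\|v\|^2 .
\end{equation}
Hence $\|z^+\|^2\le\lambda\|z\|^2+\|v\|^2$ for all $z,v$. So $[\lambda^{-1/2}F_t\;\;G_t]$ has norm at most one, that is, $\lambda^{-1}F_tF_t'+G_tG_t'\le I$. With $\Gamma_j=F_{T-1}\cdots F_{j+1}G_j$, iterating this inequality yields
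\begin{equation}\label{eq:gram}
\sum_{j=T-J}^{T-1}\lambda^{-(T-j-1)}\Gamma_j\Gamma_j'\le I .
\end{equation}
Set $g_j=\lambda^{-(T-j-1)}\|\Gamma_j\|^2$. Then $g_j\le1$, and taking the trace in \eqref{eq:gram} gives $\sum_jg_j\le n$.

Now let $t=T-k$ with $1\le k\le J$, and let $X$ be the cost-to-go matrix of \eqref{eq:qp} at stage $k$. Put $\chi=\lambda^{d+2-k}\le\sqrt\delta$. Lemma~\ref{lem:val}$(iii)$, applied in both directions, gives $(1-\chi)\Pi_T\le X\le\Pi_T/(1-\chi)$. Therefore $\Delta=\Pi_T^{-1/2}X\Pi_T^{-1/2}-I$ satisfies $\|\Delta\|\le\chi/(1-\chi)$.

By \eqref{eq:sq}, the first $k$ predicted inputs minimize $\sum_{j=t}^{T-1}\|v_j\|^2+z_T'\Delta z_T$, where
\[
z_T=F_{T-1}\cdots F_tz_t+\sum_{j=t}^{T-1}\Gamma_jv_j .
\]
Thus $v_j=-\Gamma_j'\Delta z_T$. Substituting and using $\sum_j\Gamma_j\Gamma_j'\le I$, we get $\|z_T\|\le\lambda^{k/2}\|z_t\|/(1-\|\Delta\|)$. Consequently
\[
\|v_t\|^2\le g_t\lambda^{k-1}\frac{\chi^2}{(1-2\chi)^2}\lambda^k\|z_t\|^2=\frac{\lambda g_t\delta^2}{(1-2\chi)^2}\|z_t\|^2,
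\]
and \eqref{eq:step} follows.
\end{IEEEproof}

\subsection{A constant plant that accumulates the losses}

In the next construction the inputs wait in a shift register, which advances once every $q$ steps. The held model predicts that an input will offset a penalty on a main state $a$. Instead, the input is added to $a$.

\begin{lemma}\label{lem:low}
Let $0\le d\le N-1$, and let $q\ge1$ be an integer, with $q=1$ if $d=0$. For $b\ge1$, $\beta\in(0,\lambda)$ and $r,\vartheta>0$, put
\[
\Omega=\frac{\gamma\beta^{d+1}}{2r+b+\sum_{k=1}^d\beta^k}.
\]
Suppose that
\begin{equation}\label{eq:cond}
\vartheta\le\frac{\Omega}{2\sqrt{1+\Omega}},\qquad\beta^q(1+\vartheta^2)>1,
\end{equation}
and, if $q>1$, that $\beta(1+\vartheta^2/(4b))<\lambda$. Then there are a $\gamma$-design, a constant $\bar\xi$ and estimates for which the hold law has an exponentially growing trajectory with $\eps\equiv0$. The design has $2\lceil d/q\rceil+5$ states, two inputs, five vertices and $K_i=0$. It is common if $d\le N-2$.
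\end{lemma}
\begin{IEEEproof}
{\em The register.} Let $p=1+\lceil d/q\rceil$, $\rho=\sqrt\beta$ and $\kappa=\sqrt{1+\vartheta^2}$. Write $y=(a,z_1,\dots,z_p)$, let $e$ be the unit vector of $z_1$, and let $Q_0=I+(b-1)ee'$. Define an idle map and a shift map by
\[
M_Iy=\rho(a,0,z_2,\dots,z_p),\qquad M_Sy=\rho\Bigl(\frac{a+\vartheta z_p}{\kappa},0,z_1,\dots,z_{p-1}\Bigr).
\]
Both have norm at most $\rho$ with respect to $\|\cdot\|_{Q_0}$. The vectors
\[
y_S=(1,\vartheta\kappa^{p-1},\dots,\vartheta\kappa,\vartheta),\qquad y_I=y_S-\vartheta\kappa^{p-1}e
\]
satisfy $M_Sy_S=\rho\kappa y_I$, $M_Iy_I=\rho y_I$ and $\|y_I\|=\kappa^{p-1}$.

If $q=1$, let $\bar M=M_S$. If $q>1$, let
\[
\bar M=M_I+\frac{\rho(\kappa-1)}{\vartheta\kappa^{p-1}}\,y_Ie' .
\]
In the latter case $\bar My_S=M_Sy_S$ and $\bar My_I=M_Iy_I$. Moreover, since $(\kappa-1)/\vartheta\le\vartheta/2$,
\[
\|\bar My\|_{Q_0}\le\rho\bigl(\|y-z_1e\|+\vartheta|z_1|/2\bigr)\le\rho\sqrt{1+\vartheta^2/(4b)}\,\|y\|_{Q_0}.
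\]
So for every $q$, each of the three maps satisfies $M'Q_0M<\lambda Q_0$.

{\em The design.} Let $f(y)=\sqrt{\gamma\beta}\,(a\cos\psi-z_p\sin\psi)$, with $\psi$ chosen below. The state is $x=(y^0,y^1,\sigma)$ with $\sigma\in\rr$, and $Bu=([u]_1e,[u]_2e,0)$. With $M\in\{M_I,M_S\}$, the five vertices are
\[
A^{0,M}x=(0,My^0,f(y^1)),\quad A^{1,M}x=(My^1,0,f(y^0)),\quad\bar Ax=(\bar My^1,\bar My^0,0).
\]
The true plant is $\bar A$. Let $Q=\diag(Q_0,Q_0,1)$ and $R=rI$. Since $\gamma\beta<\gamma-1$, there are $\tau\in(1,\gamma)$ and $\eta\in(0,r]$ with $\tau\gamma\beta+\eta\le\gamma-1$. Set $\bar P=\diag(\gamma Q_0,\gamma Q_0,\tau)$ and, for $j=0,1$,
\[
x'P^jx=\gamma\|y^j\|_{Q_0}^2+\|y^{1-j}\|_{Q_0}^2+\tau f(y^{1-j})^2+\eta\|y^{1-j}\|^2+\tau\sigma^2 .
\]
Comparing block by block, we find
\[
(A^{j,M})'\bar PA^{j,M}+Q<P^j\le\bar P\le\gamma Q,\qquad\bar A'\bar P\bar A+Q<\bar P .
\]
If $N\ge d+2$, give all vertices the terminal weight $\bar P$. If $N=d+1$, give $P^j$ to $A^{j,M}$ and $\bar P$ to $\bar A$. Both choices satisfy \eqref{eq:lmi} with $K_i=0$.

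{\em The trajectory.} Let $\alpha(0)=1$ and
\[
(M_t,\,y(t),\,\alpha(t+1))=
\begin{cases}
(M_S,\ \alpha(t)y_S,\ \rho\kappa\alpha(t)),&q\mid t,\\
(M_I,\ \alpha(t)y_I,\ \rho\alpha(t)),&q\nmid t.
\end{cases}
\]
Let $v(t)=\vartheta\kappa^{p-1}\alpha(t+1)$ if $q\mid t+1$, and $v(t)=0$ otherwise. Then
\begin{equation}\label{eq:traj}
y(t+1)=M_ty(t)+v(t)e=\bar My(t)+v(t)e .
\end{equation}
Let $x(t)$ contain $y(t)$ in block $t\bmod2$ and zeros elsewhere. Let $\theta_t$ select the vertex $A^{t\bmod2,\,M_t}$. By \eqref{eq:traj}, $x(t)$ is a trajectory of the true plant with $\eps\equiv0$, when $v(t)$ is fed to block $(t+1)\bmod2$ and the other input is zero. It grows exponentially, because $\alpha(t+q)^2=\beta^q(1+\vartheta^2)\alpha(t)^2$. It remains to show that the IAMPC selects these inputs.

{\em The optimal input.} Consider \eqref{eq:qp} at $x(t)$. For $k\le d+1$, let $y_k$ be block $(t+k)\bmod2$ of $x_{k|t}$. For $k\le d$, let $v_k$ be the input component that feeds $y_{k+1}$, so that $y_{k+1}=M_{t+k}y_k+v_ke$. If $N\ge d+2$, the hold law applies $\theta_{t+d}$ again at stage $d+1$. This sends $y_{d+1}$ only to $\sigma=f(y_{d+1})$, which affects no later state.

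The remaining inputs do not affect these variables, and all other variables depend only on the remaining inputs. Since the weights are block diagonal, the remaining inputs vanish at the optimum. The cost reduces to
\[
\sum_{k=0}^{d+1}\|y_k\|_{Q_0}^2+r\sum_{k=0}^dv_k^2+\omega f(y_{d+1})^2+\tilde\eta\|y_{d+1}\|^2,
\]
where $(\omega,\tilde\eta)$ equals $(\tau,\eta)$, $(\tau,0)$ or $(1,0)$ for $N=d+1$, $N=d+2$ or $N\ge d+3$, respectively.

If $q\nmid t+1$, then $d\ge1$ and $M_{t+1}e=0$. So $v_0$ appears only in the term $(r+b)v_0^2$, and $v_0=0=v(t)$.

If $q\mid t+1$, exactly $p-1$ shifts occur at the times $t+1,\dots,t+d$. For $1\le k\le d+1$, one coordinate of $y_k$ equals $\rho^{k-1}v_0$, and no other depends on $v_0$. That coordinate is $z_1$ only for $k=1$, and it is $z_p$ for $k=d+1$. An input needs $p$ shifts to reach $a$. So the coordinate $a$ of $y_{d+1}$ is independent of all $v_k$, and by \eqref{eq:traj} it equals $\hat a=\alpha(t+d+1)=\rho^d\kappa^{p-1}\alpha(t+1)$. Thus $v_0$ minimizes
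\[
Sv_0^2+\omega\gamma\beta(\hat a\cos\psi-\rho^dv_0\sin\psi)^2,\qquad S=r+b+\sum_{k=1}^d\beta^k+\tilde\eta\beta^d .
\]
With $\tilde\Omega=\omega\gamma\beta^{d+1}/S\ge\Omega$, the minimizer satisfies
\[
\rho^dv_0=\frac{\tilde\Omega\tan\psi}{1+(1+\tilde\Omega)\tan^2\psi}\,\hat a .
\]
The fraction does not depend on $t$. As $\psi$ ranges over $[0,\pi/2)$, it takes every value from $0$ to $\tilde\Omega/(2\sqrt{1+\tilde\Omega})$, and this bound increases with $\tilde\Omega$. By \eqref{eq:cond} we can choose $\psi$ so that the fraction equals $\vartheta$. Then $v_0=v(t)$.
\end{IEEEproof}

\subsection{Matching bounds}

We can now answer Problem~\ref{prob}$(ii)$.

\begin{theorem}\label{th:hold}
Let $n\ge2$, $\nu=\min\{\gamma,n/\ln n\}$ and $0\le d\le N-1$.

$(i)$ If $d+1\ge h(\frac12\ln\nu+2)$, the hold law is ISS for every $\gamma$-design with at most $n$ states. This remains true for any other choice of $\xi_{d+1|t},\dots,\xi_{N|t}$.

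$(ii)$ If $d+1\le h(\frac12\ln\nu-3)$, then for some such design, some constant $\bar\xi$ and some estimates, the hold law has an exponentially growing trajectory with $\eps\equiv0$.

Consequently,
\begin{equation}\label{eq:main}
\min\Bigl\{N,\frac\gamma2\ln\nu-4\gamma\Bigr\}\le d_{\rm hold}\le\min\Bigl\{N,\frac\gamma2\ln\nu+2\gamma\Bigr\}.
\end{equation}
\end{theorem}
\begin{IEEEproof}
$(i)$ Here $L\ge2$ and $\delta^2\le e^{-4}/\nu$, so Lemma~\ref{lem:up} applies. Let $c_\delta=(1-2\sqrt\delta)^{-2}\le15$. The factors in \eqref{eq:step} are uniformly bounded, and their product over a block of $J$ steps is at most
\[
\exp\bigl(-J/h+c_\delta\delta^2\min\{J,n\}\bigr).
\]
By the triangle inequality for $\|\cdot\|_{\Pi_t}$, ISS follows if the exponent is negative. If $\nu=\gamma$, then $c_\delta\delta^2\le15e^{-4}/\gamma<1/h$. Otherwise $\nu=n/\ln n\ge\max\{e,\sqrt n\}$. Then $L\ge5/2$, so $c_\delta\le6$ and
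\[
c_\delta\delta^2n\le6e^{-4}\ln n<\tfrac18\ln n\le L/2\le J/h .
\]

$(ii)$ Since $L>0$, we have $\nu>e^6$, and hence $\gamma,n\ge\nu$. Also $\delta^2\ge e^6/\nu$, so $h\delta^2\ge72$. Take $q=\lfloor h\delta^2/72\rfloor$ if $d\ge1$, and $q=1$ if $d=0$. We apply Lemma~\ref{lem:low} with
\[
b=\gamma,\qquad r=\tfrac12,\qquad\vartheta^2=2q/h\le\delta^2/36,\qquad\beta=\lambda e^{-\vartheta^2/(4\gamma)} .
\]
Clearly $\beta(1+\vartheta^2/(4b))<\lambda$. Next,
\[
q\ln(1/\beta)\le\frac{5q}{4h}=\frac58\vartheta^2<\ln(1+\vartheta^2).
\]
The denominator of $\Omega$ is at most $2\gamma$, and $\beta^{d+1}\ge\delta e^{-L\delta^2/144}\ge0.98\,\delta$. Thus $\Omega\ge0.49\,\delta$ and $\Omega/(2\sqrt{1+\Omega})\ge\delta/6\ge\vartheta$, which verifies \eqref{eq:cond}.

For $d=0$ the design has five states. For $d\ge1$ we have $q\ge h\delta^2/144$ and $L\le\frac12\ln n$, so the number of states is at most
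\[
288L\delta^{-2}+7\le144e^{-6}n+7\le n .
\]

The upper bound in \eqref{eq:main} follows from $(i)$ and Theorem~\ref{th:batch}. If $d_{\rm hold}<N$, then $(ii)$ gives $d_{\rm hold}>h(\frac12\ln\nu-3)-1$. Since $\gamma-1<h<\gamma$ and $\nu\le\gamma$, this is at least $\frac\gamma2\ln\nu-4\gamma$.
\end{IEEEproof}

For common designs of unrestricted dimension, the construction is exactly extremal.

\begin{theorem}\label{th:exact}
Let $0\le d\le N-2$. The hold law is ISS for every common $\gamma$-design if and only if
\begin{equation}\label{eq:exact}
\Bigl(1-\frac1\gamma\Bigr)^{d+1}\le\frac{2}{1+\sqrt\gamma}.
\end{equation}
If \eqref{eq:exact} fails, there is a counterexample with $2d+5$ states and constant $\bar\xi$. The least delay for which the hold law is ISS for all common $\gamma$-designs is therefore
\[
\min\Bigl\{N,\Bigl\lceil h\ln\frac{1+\sqrt\gamma}{2}\Bigr\rceil\Bigr\}-1 .
\]
\end{theorem}
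\begin{IEEEproof}
Let $\chi=\delta/(2-\delta)$. Condition \eqref{eq:exact} is equivalent to $1-\chi^2\ge\lambda$.

Suppose that it holds. For a common design the last entry of a prediction is irrelevant, and we denote it by a dot. Let $Y_t$ and $Z$ be the matrices of $V_{(\theta_t,\dots,\theta_{t+d},\cdot)}$ and $V_{(\theta_{t+1},\dots,\theta_{t+d},\cdot)}$. Let $X$ be the cost-to-go matrix of \eqref{eq:qp} at stage $1$. By Lemma~\ref{lem:val}, $Y_{t+1}\le Z$ and $(1-\delta)Z\le X\le Z$.

We use the argument behind the Kantorovich inequality \cite[Sec.~7.4]{HJ}. Equip pairs $(u,y)$ with the inner products given by $\diag(R,Z)$ and $\diag(R,X)$, indexed by $Z$ and $X$. Let $\varphi$ and $\hat\varphi$ be the respective points of least norm in the affine set $\{(u,A(\theta_t)x(t)+Bu)\}$, and let $g=\hat\varphi-\varphi$. Then $\hat\varphi=(u(t),x_{1|t})$ and $\langle\varphi,g\rangle_Z=\langle\hat\varphi,g\rangle_X=0$. Hence
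\[
(1-\tfrac\delta2)\|g\|_Z^2=(1-\tfrac\delta2)\langle\hat\varphi,g\rangle_Z-\langle\hat\varphi,g\rangle_X\le\tfrac\delta2\|\hat\varphi\|_Z\|g\|_Z .
\]
So $\|g\|_Z\le\chi\|\hat\varphi\|_Z$, and $\|\varphi\|_Z^2=\|\hat\varphi\|_Z^2-\|g\|_Z^2\ge\lambda\|\hat\varphi\|_Z^2$.

As \eqref{eq:lmi} is strict, $Y_t\le\gamma_0Q$ for some $\gamma_0<\gamma$ that depends only on the design. Therefore
\[
\|x_{1|t}\|^2_{Y_{t+1}}\le\frac{\|\varphi\|_Z^2}{\lambda}=\frac{x(t)'(Y_t-Q)x(t)}{\lambda}\le\frac{1-1/\gamma_0}{\lambda}\|x(t)\|^2_{Y_t}.
\]
The last factor is less than one, which proves ISS.

Suppose now that \eqref{eq:exact} fails. In Lemma~\ref{lem:low} take $q=b=1$ and $\vartheta=\Omega/(2\sqrt{1+\Omega})$. As $\beta\uparrow\lambda$ and $r\downarrow0$, we have $\Omega\to\delta/(1-\delta)$ and
\[
\beta(1+\vartheta^2)\to\lambda\frac{(2-\delta)^2}{4(1-\delta)}=\frac{\lambda}{1-\chi^2}>1 .
\]
So \eqref{eq:cond} holds near this limit.

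Finally, for $d=N-1$ the irrelevant last entry may be replaced by $\theta_{t+N}$. Then \eqref{eq:W} holds at every step, which completes the formula for the least delay.
\end{IEEEproof}

In particular, for $N\ge2$, the undelayed law is ISS for all common $\gamma$-designs exactly when $\sqrt\gamma$ is at most the real root of $s^3=s^2+s+1$. This means $\gamma\le3.3829\ldots$, whatever the horizon.

\section{Constrained IAMPC: Delay Bounds}\label{sec:con}

We now restore \eqref{eq:con}, in order to enforce $x\in\XX$ and $u\in\UU$.

\begin{assumption}\label{as:con}
$\XX_N\subseteq\CC\subseteq\XX$ and $\UU$ are polytopes with the origin in their interiors, and
\[
\CC_{xu}=\{(x,u)\in\CC\times\UU:\ A_ix+Bu\in\CC\ \ \forall i\}.
\]
For $x\in\XX_N$ and all $i$, $(x,K_ix)\in\CC_{xu}$ and $(A_i+BK_i)x\in\XX_N$. There is $N_0\ge1$ such that, for every parameter sequence, every $x\in\CC$ can be steered to $\frac12\XX_N$ in $N_0$ steps with all state-input pairs in $\CC_{xu}$.
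\end{assumption}

These are the design requirements of \cite[Sec.~IV]{DC} for polytopic sets, except for the factor $\frac12$. That factor is obtained by appending finitely many steps of the terminal controller.

Let $\gamma_\CC\ge\gamma$ be such that the constrained value functions of horizon $N_0$ are at most $\gamma_\CC\|x\|_Q^2$ on $\CC$. Such a number exists, because these functions are uniformly bounded on $\CC$ and are at most $\gamma\|x\|_Q^2$ on $\XX_N$.

\begin{theorem}\label{th:con}
Let Assumptions~\ref{as:lmi} and~\ref{as:con} hold. Choose $w$ and $d\le2\gamma_\CC\ln2$ as in Theorem~\ref{th:batch}, with $\gamma_\CC$ in place of $\gamma$, and let $N\ge N_0+w-1$. For every $x(0)\in\CC$, all estimates and all $\bar\xi(t)$, the IAMPC with \eqref{eq:law} remains feasible and satisfies the constraints. Moreover, for some $c>0$ and $\mu\in(0,1)$,
\[
\|x(t)\|^2\le c\mu^t\|x(0)\|^2+c\sum_{j<t}\mu^{t-1-j}\|\eps(j)\| .
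\]
In particular, the loop is ISS in $\CC$ with respect to $\bar\xi(t)-\xi(t-d)$.
\end{theorem}
\begin{IEEEproof}
Any pair in $\CC_{xu}$ leads to a state in $\CC$ under every parameter, and every problem of horizon at least $N_0$ is feasible on $\CC$. This proves feasibility and constraint satisfaction. The proof of Lemma~\ref{lem:val} applies on $\CC$ with $\gamma_\CC$ in place of $\gamma$, for horizons at least $N_0$ in $(i)$, $(ii)$, and at least $N_0+k$ in $(iii)$. Indeed, the terminal controller is admissible, and the set of admissible first inputs in Bellman's equation does not depend on the prediction.

Next we show that the value functions of horizon $N$ are Lipschitz on $\CC$, uniformly in the prediction. Let $x,\tilde x\in\CC$ and $D=\|x-\tilde x\|$. By Hoffman's bound \cite{Hof}, the nonempty polytopes $\{u:(x,u)\in\CC_{xu}\}$ are Lipschitz in $x\in\CC$ for the Hausdorff distance. Proceeding stage by stage, we obtain a plan from $\tilde x$ that respects $\CC_{xu}$ and stays within $c_1D$ of the optimal plan from $x$. It ends in $(1+c_2D)\XX_N$. Take its convex combination with an admissible plan from $\tilde x$ that ends in $\frac12\XX_N$, giving the latter the weight $\min\{1,2c_2D\}$. The result is feasible. All plans lie in a fixed bounded set, so $V_\zeta(\tilde x)\le V_\zeta(x)+c_3D$. The constants $c_1,c_2,c_3$ do not depend on $\zeta$.

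With $\lambda_\CC=1-1/\gamma_\CC$, the argument of Theorem~\ref{th:batch} now gives
\[
V_{\xi_{t+1}^N}(x(t+1))\le a_tV_{\xi_t^N}(x(t))+c_3\|\eps(t)\|,
\]
where $a_t=\lambda_\CC/(1-\lambda_\CC^w)$ if $w\mid t+1$, and $a_t=\lambda_\CC$ otherwise. The product of $w$ consecutive $a_t$ is less than one, which gives the bound. The last claim follows because $\CC$ is bounded.
\end{IEEEproof}

\begin{corollary}
Each counterexample of Theorems~\ref{th:all}--\ref{th:exact} can be given constraints that satisfy Assumption~\ref{as:con} with $\XX_N=\CC=\XX$ and $\gamma_\CC=\gamma$, so that the origin remains unstable along trajectories with $\eps\equiv0$.
\end{corollary}
\begin{IEEEproof}
In these designs $K_i=0$, and all $A_i$ are strict contractions in one ellipsoidal norm. Let $\XX$ be a polytope so close to the unit ball of that norm that $A_i\XX\subseteq\rho_0\XX$ for some $\rho_0<1$. Let $\UU$ be the unit box. The zero input verifies Assumption~\ref{as:con} and $\gamma_\CC=\gamma$, and it is feasible for every horizon.

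By Lemma~\ref{lem:val}$(i)$, the unconstrained optimum satisfies \eqref{eq:con} whenever $x(t)$ lies in a fixed small ball. The diverging trajectories can start arbitrarily close to the origin, and they are unchanged until they leave that ball.
\end{IEEEproof}

\section{Numerical Example}\label{sec:num}

A variant of Lemma~\ref{lem:low} with $d=0$ can be checked by hand. Let $y=(a,z)$, $My=(0.6(a+z),0)$ and $f(y)=3a-z$. Use $B$ and the three vertices $A^{0,M}$, $A^{1,M}$, $\bar A$ as in that lemma, with $\bar M=M$. For $Q=I$ and $R=I$, the weight $P=\diag(12,12,12,12,1.05)$ gives a common $12$-design with five states. The true plant $\bar A$ has spectral radius $0.6$.

Let the estimates alternate between $A^{0,M}$ and $A^{1,M}$, and let $N\ge3$. Without delay, the active input minimizes $2v^2+(3a^+-v)^2$, so that $v=a^+$. From $x(0)=(1,1,0,0,0)$ the norm of the state grows by the factor $1.2$ at every step, although every one-step prediction is exact. By Theorem~\ref{th:exact}, the delay $\min\{N-1,9\}$ restores ISS.

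Table~\ref{tab} compares the delays for long horizons. For large $\gamma$, the delay that suffices with batch updates is below the one that is necessary for the hold law.

\begin{table}[h]
\centering
\caption{Delays for common designs and long horizons}\label{tab}
\begin{tabular}{lrrr}
\hline
$\gamma$&12&100&1000\\
\hline
Hold law, necessary and sufficient (Theorem~\ref{th:exact})&9&169&2790\\
Batch law, sufficient (Theorem~\ref{th:batch})&14&136&1384\\
\hline
\end{tabular}
\end{table}

\section{Conclusions and Future Work}\label{sec:end}

For large $N$ and $\gamma$, unconstrained IAMPC needs a worst-case delay of order $\min\{N,\gamma\}$ to be ISS with respect to the prediction error for arbitrary estimates and parameter variations. Extending the prediction with the newest estimate at every step replaces $\gamma$ by $\frac\gamma2\ln\min\{\gamma,n/\ln n\}+O(\gamma)$, even for a constant plant.

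The best constant in Corollary~\ref{cor:opt} lies between $1/9$ and $2\ln2$ and remains open. So do the optimal delay over all laws in fixed dimension, and the threshold of the hold law when constraints are active.

\end{document}
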